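# Selection of Attractors in Minority Games with Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scaling regime of the Minority Game with diverse initial preferences, the winning bits settle into a de Bruijn sequence. For memory size $m$ there are $2^{2^m-m-1}$ such attractors, and we ask how likely each one is. We treat $N\to\infty$ agents with two strategies, step payoffs, fixed diversity $\rho>0$, a fixed initial history and $2^m\le N^{1/9}$. The basins of attraction in this limit are the cosets of a lattice. The selection is biased for every $m\ge3$, and the bias persists as $m$ grows. Nevertheless, for every $\rho>0$, the entropy of the selected attractor is within a constant of its maximum, uniformly in $m$. For large $\rho$, the largest entropy deficit over all $m$ has exact order $e^{-\pi^3\rho/2}$. Displacing the winning threshold by a fraction of one step raises the deficit to order $2^m$.

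## I. INTRODUCTION

An adaptive population may have a very large number of steady states. A list of these states says little about what will be observed, unless one also knows the probability of reaching each of them. The dynamics might use all of them evenly, or it might funnel nearly all initial conditions into an atypical few.

The Minority Game [1] poses this problem in a concrete form. Wong, Lim and Gao [2,3] gave the agents random initial preferences, whose strength $\rho$ they called the diversity. In their scaling regime, where $\rho$ is of order 1, the state moves through phase space in steps of fixed size and ends on an orbit of period $2D$, with $D=2^m$. They identified the possible sequences of winning bits as the
$$M=2^D/2D$$
de Bruijn sequences of order $m+1$ [4], and analysed $m=1$ and $m=2$ in detail. No question of selection arises in these two cases, since there is one sequence for $m=1$ and a symmetric pair for $m=2$. For $m=3,4,5$, however, there are $16$, $2048$ and $2^{26}$ sequences, far more than symmetry can relate.

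Several earlier studies describe the set of attractors. Jefferies, Hart and Johnson found that Euler circuits of the de Bruijn graph attract the dynamics of the game [5], and Metzler obtained them from a completely antipersistent decision table [6]. Such a table is an Eulerian walker, or rotor walk [7]. Its recurrent states are described by spanning trees and the sandpile group [8], and that group is known for de Bruijn graphs [9]. Jerison, Levine and Pike studied the mixing of sandpiles by means of harmonic functions modulo 1 [10], a method we borrow in Section IV. There are also algorithms built to sample de Bruijn sequences or Euler circuits uniformly [11,12]. We know of no earlier determination of how the game itself distributes its probability over the attractors.

In this paper we show that any fixed positive diversity spreads this probability almost as evenly as possible. The maximal entropy $\ln M$ grows exponentially with $m$, yet the game misses it only by a bounded amount. The proof compares independent initial conditions with a random spanning tree observed through noise.

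Section II defines the game and states the results, and Section III finds the basins. Section IV computes the bias, and Section V proves the estimate on spanning trees. Sections VI to VIII treat fixed diversity, high diversity and a displaced threshold. Section IX discusses what remains open.

## II. THE MINORITY GAME

We use the model of [2] with two strategies per agent. The histories are the words $\mu\in V=\{0,1\}^m$. When decision $\sigma$ wins, the history $\mu$ becomes $T_\sigma\mu$, obtained by deleting its first bit and appending $\sigma$. These transitions are the edges $\mu\sigma$ of the de Bruijn graph. The initial history $\mu_0$ is arbitrary but fixed.

Let $N$ and $R$ be odd, and let $\rho=R/N$. Agent $i$ holds two uniformly random strategies $\xi_i,\xi_i'\in\{\pm1\}^V$ and a bias $\omega_i$, which is a sum of $R$ fair signs. All these variables are independent, and $\langle\cdot\rangle$ denotes an average. Let $k_\mu$ be the number of wins minus losses of decision 1 at history $\mu$ so far, and put $u_i=(\xi_i-\xi_i')/2$. Each agent plays the strategy with the higher biased payoff, so that the mean decision is
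$$A^\mu(k)=\frac1N\sum_i\Big[\frac{\xi_i^\mu+\xi_i'^\mu}{2}+u_i^\mu\,{\rm sgn}(\omega_i+2k\cdot u_i)\Big].\tag{1}$$
At the current history $\mu$, decision 1 wins if $A^\mu<0$, and decision 0 wins otherwise.

Measure positions in units of the step size found in [2], by setting $X_\mu(k)=\sqrt{\pi R/2}\,A^\mu(k)$. The centre of the initial unit cell has coordinates $z_\mu=\lfloor X_\mu(0)\rfloor+\frac12$. The *reduced dynamics* acts on $z\in(\mathbb Z+\frac12)^V$ by the following rule at the current history $\mu$:
$$z_\mu<0:\ \ 1\text{ wins},\ z_\mu\to z_\mu+1;\qquad z_\mu>0:\ \ 0\text{ wins},\ z_\mu\to z_\mu-1.\tag{2}$$
By an *attractor* we mean the eventual periodic sequence of winning bits, up to a time shift. Let $\Pi=\Pi_{m,\rho}$ be the law of the attractor of Eq. (2) when the $X_\mu(0)$ are independent centred Gaussians of variance $\pi\rho/2$.

A *circulation* is an integer function $f$ on the edges with equal inflow and outflow at every vertex. Define the lattice
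$$L=\{k\in\mathbb Z^V:\ k_\mu=f(\mu1)-f(\mu0)\text{ for some circulation }f\}.$$

**Theorem 1.** *The attractors of Eq. (2) are the $M$ de Bruijn sequences of order $m+1$, and their basins are the cosets of $L$ in $(\mathbb Z+\frac12)^V$. Let $N\to\infty$ with $\rho$ in a compact subset of $(0,\infty)$ and $D\le N^{1/9}$. With probability tending to 1, the game and Eq. (2) produce the same winning bits at all times. The total variation distance between $\Pi$ and the law of the game's attractor tends to 0.*

We measure the unevenness of $\Pi$ by three sums over the attractors $a$:
$$I=\sum_a\Pi(a)\ln[M\Pi(a)],\qquad \chi^2=M\sum_a\Pi(a)^2-1,\qquad J=\frac1M\sum_a\frac1{M\Pi(a)}.$$
Here $I$ is the *entropy deficit*, namely $\ln M$ minus the entropy of $\Pi$. Two independent samples from $\Pi$ coincide with probability $(1+\chi^2)/M$, and Jensen's inequality gives $I\le\chi^2$. The quantity $J$ is large if many attractors are rarely reached.

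**Theorem 2.** *The law $\Pi_{m,\rho}$ has the following properties.*

*(a) Residual bias. It is uniform for $m\le2$. For each $\rho>0$, its total variation distance from the uniform law is bounded away from 0 over all $m\ge3$.*

*(b) Fixed diversity. For each $\rho>0$, both $\sup_mI$ and $\sup_mJ$ are finite.*

*(c) High diversity. There are absolute constants $c,C,\rho_0>0$ such that, for $\rho\ge\rho_0$,*
$$c\,e^{-\pi^3\rho/2}\le\sup_mI\le\sup_m\chi^2\le C\,e^{-\pi^3\rho/2}.$$

*(d) Displaced threshold. Suppose instead that decision 1 wins when $X_\mu<b$, for a fixed $b\notin\mathbb Z$. Then for each $\rho>0$ there is $c_{\rho,b}>0$ such that $I\ge c_{\rho,b}D$ for all $m\ge3$.*

Theorem 1 makes the hypercube picture of [2] rigorous and combines it with standard rotor-walk arguments. The main result is Theorem 2. Below, $c$ and $C$ denote positive constants that may change from line to line.

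We first justify the reduction to Eq. (2), allowing the constants in this section to depend on the range of $\rho$. Put $K=\lceil\ln N\rceil$ and consider integer vectors with $\max_\mu|k_\mu|\le K$. For integers $|j|\le DK$, Stirling's formula gives
$$\langle{\rm sgn}(\omega+2j)-{\rm sgn}\,\omega\rangle=2j\sqrt{2/\pi R}\,[1+O(j^2/R)].$$
Since $\langle u^\mu\,k\cdot u\rangle=k_\mu/2$, the mean of $X_\mu(k)-X_\mu(0)$ is $k_\mu+O((DK)^3/N)$.

This difference is $\sqrt{\pi\rho/2N}$ times a sum of $N$ independent terms. Each term is bounded by 2 and is nonzero with probability at most $CDK/\sqrt N$. By Bernstein's inequality and a union bound,
$$|X_\mu(k)-X_\mu(0)-k_\mu|\le N^{-1/8}\quad\text{for all such }k\text{ and all }\mu,\tag{3}$$
except with probability at most $2D(2K+1)^D\exp(-cN^{1/4}/DK)$. This tends to 0 for $D\le N^{1/9}$.

The strategy an agent uses first is uniformly random, so the $X_\mu(0)$ are independent rescaled binomial variables of variance $\pi\rho/2$. By the Berry–Esseen theorem, the law of $z$ is within $O(DK/\sqrt N)$ of its Gaussian version in total variation. The same theorem shows that, except with probability $O(DKN^{-1/8})$, every $X_\mu(0)$ has modulus at most $K-1$ and lies farther than $N^{-1/8}$ from $\mathbb Z$.

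On these events, Eq. (3) gives ${\rm sgn}X_\mu(k)={\rm sgn}(z_\mu+k_\mu)$, with $z$ the initial cell. The reduced dynamics keeps $|k_\mu|\le|z_\mu|+\frac12\le K$ forever. By induction on time, the two dynamics therefore agree.

## III. THE BASINS OF ATTRACTION

We regard $\epsilon\in\{\pm1\}^V$ as a configuration of arrows. The arrow at $\mu$ points to $T_1\mu$ if $\epsilon_\mu=1$, and to $T_0\mu$ otherwise. When $z=\epsilon/2$, Eq. (2) flips the arrow at the current history and then follows it, which is the rotor walk.

Let $\mathcal T_{r,\pm}$ be the set of configurations with $\epsilon_r=\pm1$ whose arrows lead from every vertex to $r$. These are spanning trees directed towards $r$, with one extra arrow at the root. We use two known facts about a rotor walk on a connected Eulerian digraph [8, Theorem 3.8 and Lemma 4.9]. It eventually reaches a state in which the arrows lead from every vertex to the walker. From such a state, it traverses every edge exactly once and returns to that state.

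Under Eq. (2), a vertex visited infinitely often uses both of its outgoing edges infinitely often. Hence every vertex is visited infinitely often, and eventually all $z_\mu=\pm\frac12$. The attractor is therefore an Euler circuit, that is, a de Bruijn sequence. Conversely, every Euler circuit is a periodic orbit, with the arrows recording the last exits. Each circuit visits $\mu_0$ exactly once with $\epsilon_{\mu_0}=1$, so the attractors correspond bijectively to $\mathcal T_{\mu_0,+}$.

**Lemma 1.** *For every $r$ and either sign, each coset of $L$ in $(\mathbb Z+\frac12)^V$ contains exactly one point $\epsilon/2$ with $\epsilon\in\mathcal T_{r,\pm}$.*

*Proof.* Start Eq. (2) from any $z$ at history $r$. At each return to $r$ the edge counts form a circulation, so $z$ has changed by an element of $L$. Late returns alternate between $\mathcal T_{r,+}$ and $\mathcal T_{r,-}$, which proves existence.

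Suppose that $\epsilon,\epsilon'$ belong to the same set $\mathcal T_{r,\pm}$, and that $(\epsilon'_\mu-\epsilon_\mu)/2=f(\mu1)-f(\mu0)$ for a circulation $f$. By adding a constant, we make $f$ vanish on both edges leaving $r$. Let $B$ be the set of vertices that have an outgoing edge with $f>0$. The two outgoing values at any vertex differ by at most 1, so $f\ge0$ on edges starting in $B$, while $f\le0$ on all other edges. Conservation of flow then forces $f=0$ on the edges from $B$ to its complement.

At each vertex, the arrow of $\epsilon'$ carries the maximum of the two outgoing values. It therefore cannot leave $B$. As $r\notin B$, the set $B$ is empty. Exchanging $\epsilon$ and $\epsilon'$ gives $f=0$. ∎

The coset of $z$ is the same at all visits to $\mu_0$, and by Lemma 1 it singles out one element of $\mathcal T_{\mu_0,+}$. Thus cosets and attractors correspond bijectively, and Theorem 1 follows.

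## IV. THE RESIDUAL BIAS

All basins have the same density in phase space, so any bias comes from the initial distribution. We detect it by Fourier analysis on $\mathbb Z^V/L$.

A *character* is a vector $d\in(-\frac12,\frac12]^V$ with $d\cdot k\in\mathbb Z$ for all $k\in L$. This means that the edge function equal to $d_\mu$ on $\mu1$ and $-d_\mu$ on $\mu0$ has an integer sum against every circulation. Equivalently, there is a function $h:V\to\mathbb R/\mathbb Z$ with
$$h(T_1\mu)-h(\mu)\equiv d_\mu\equiv h(\mu)-h(T_0\mu)\pmod 1.\tag{4}$$
In particular, $d$ vanishes at the two constant histories, and $2d_{0w}\equiv2d_{1w}$ for every word $w$ of length $m-1$.

Let $\phi(x)=\langle e^{2\pi ixz_\mu}\rangle$, which is real, even and smooth. Fourier inversion and Parseval's identity give
$$\Pi(z+L)=\frac1M\sum_de^{-2\pi i\,d\cdot z}\prod_\mu\phi(d_\mu),\qquad \chi^2=\sum_{d\ne0}\prod_\mu\phi(d_\mu)^2.\tag{5}$$
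Put $\tau=\pi^3\rho$ and $\gamma(x)=e^{-\tau x^2}/x$. For $0<x\le\frac12$, Poisson summation yields
$$\phi(x)=\frac{\sin\pi x}{\pi}\sum_{n\ge0}[\gamma(n+x)-\gamma(n+1-x)].\tag{6}$$
Hence $\phi(\frac12)=0$. Since the series alternates with decreasing terms, for $0<x<\frac12$ we have
$$0<\frac{\sin\pi x}{\pi}[\gamma(x)-\gamma(1-x)]\le\phi(x)\le e^{-\tau x^2}.\tag{7}$$
A nonzero character thus contributes to Eq. (5) exactly when none of its components equals $\frac12$. We call such a character *visible*. For $m\le2$, the two consequences of Eq. (4) noted above leave no visible character, and $\Pi$ is uniform.

Consider $m=3$, and normalize $h(000)=0$ and $h(111)=t$. For a visible character, Eq. (4) forces $h(001)=h(100)=0$ and $h(110)=h(011)=t$. The remaining equations give $h(101)=2t$, $h(010)=-t$ and $4t\equiv0$. Only $t=\pm\frac14$ are visible, so that
$$\Pi(z+L)=\frac1{16}\Big[1+2\phi(\tfrac14)^4\cos\frac\pi2(z_{001}-z_{101}-z_{010}+z_{110})\Big].\tag{8}$$
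Four attractors are favoured, eight have probability exactly $1/16$, and four are suppressed. As $\rho\to0$, the three probabilities approach $3/32$, $2/32$ and $1/32$.

For general $m\ge3$, let $j(\mu)\in\{1,\dots,m\}$ be the length of the longest alternating suffix of $\mu$. Define
$$x_j=\frac{(-2)^{1-m}-(-2)^{j-m}}3,\qquad h(\mu)=\pm\big[x_{j(\mu)}+(-2)^{-m}\big],$$
with the upper sign when $\mu$ ends in 1. We have $x_1=0$, $x_{j+1}=(-2)^{1-m}-2x_j$ and $x_{m+1}=x_m+1$. It follows that, modulo 1, repeating the last bit changes $h$ by $\mp x_j$, and appending the opposite bit changes it by $\pm x_j$. Thus Eq. (4) holds with $|d_\mu|=|x_{j(\mu)}|$.

This character is nonzero, and $|x_j|\le\min(\frac38,2^{j-m})$. At most $2^{m-j+1}$ histories have a given $j$, so $\sum_\mu d_\mu^2\le4$. On $[-\frac38,\frac38]$ the function $\phi$ is positive, even and smooth, with $\phi(0)=1$. Hence $\phi(x)\ge e^{-C_\rho x^2}$ there, and $\prod_\mu\phi(d_\mu)\ge e^{-4C_\rho}$. The same character has mean zero under the uniform law, so the total variation distance is at least $\frac12e^{-4C_\rho}$. This proves part (a).

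## V. THE NOISY SPANNING TREE

Equation (5) has a doubly exponential number of terms. We bound it indirectly, through the function
$$W(\epsilon)=\sum_{r,\pm}\mathbf 1[\epsilon\in\mathcal T_{r,\pm}].$$
If the arrows of $\epsilon$ form exactly one cycle, $W$ is its length, and otherwise $W=0$. By Lemma 1, the configurations with $\epsilon/2$ in any given coset have total weight $2D$. In particular, $\langle W\rangle=2DM/2^D=1$ for independent fair signs.

Let the pairs $(\epsilon_\mu,\epsilon'_\mu)$ be independent for different $\mu$, each consisting of two fair signs with correlation $\lambda$. Define
$$g(\lambda)=\langle W(\epsilon)W(\epsilon')\rangle.$$

**Lemma 2.** *For every $0\le\lambda<1$, $\ \sup_m g(\lambda)<\infty$.*

We use Suen's inequality, in the form given by Janson [13, Theorem 2]. Suppose that a finite family of events carries an adjacency relation $\sim$, such that disjoint subfamilies with no adjacency between them are independent. Then
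$$\Pr(\text{no }E_i\text{ occurs})\le\exp\Big(-\sum_i\Pr E_i+\Delta e^{2\delta}\Big),\tag{9}$$
where $\Delta=\sum_{\{i,j\}:\,i\sim j}\Pr(E_i\cap E_j)$ and $\delta=\max_i\sum_{j\sim i}\Pr E_j$.

*Proof of Lemma 2.* Since $W\le D$, we may assume that $m$ is large. Put $\ell=\lfloor\sqrt D/4096\rfloor$. Let $P$ be the transition matrix of the fair random walk on the de Bruijn graph. For $j\le m$, there is at most one walk of length $j$ between two given vertices, so the entries of $P^j$ are $0$ or $2^{-j}$. For $j\ge m$ they all equal $1/D$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm.

*Step 1: closed walks.* The closed walks $(v_i)_{i\in\mathbb Z_n}$ correspond to the $2^n$ periodic extensions of words of length $n$. Write $\Pr_n$ and $\langle\cdot\rangle_n$ for the uniform law on them. A closed walk is *simple* if its vertices are distinct, and a *cycle* is a simple closed walk up to rotation. We give a cycle $\Gamma$ the weight $2^{-|\Gamma|}=\Pr(\Gamma\subset\epsilon)$. For any function $F$ of cycles,
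$$\sum_{|\Gamma|=n}2^{-n}F(\Gamma)=\frac1n\langle F\,\mathbf 1_{\rm simple}\rangle_n.\tag{10}$$

For $n\ge2m$, $0\le j\le m$ and $i'\ne i+j$, we have
$$\Pr\nolimits_n\big(P^j(v_i,v_{i'})>0\big)=2^j/D.\tag{11}$$
Indeed, the event says that two windows of $m-j$ bits, at different positions, agree. These $m-j$ equations are linearly independent modulo 2, because an interval of at most $n/2$ positions contains no full orbit of a nonzero shift of $\mathbb Z_n$.

We also need the birthday bound
$$\Pr\nolimits_n({\rm simple})\le2e^{-n/(256\sqrt D)}.\tag{12}$$
To prove it, take two independent stationary walks with $n_0=\lceil\sqrt D\rceil$ vertices each. Let $Z$ count the pairs of times at which they occupy the same vertex, and put $G=\sum_{j=1}^{n_0}P^j$. Then
$$\langle Z\rangle=n_0^2/D,\qquad\langle Z^2\rangle\le(n_0/D)^2\,\|{\rm Id}+G+G^{T}\|^2.$$
Since $\|P^j\|^2=\max(D2^{-j},1)$, the last norm is at most $8n_0$. Hence $\Pr(Z>0)\ge\langle Z\rangle^2/\langle Z^2\rangle\ge1/64$. Each such pair of walks uses at most $4\sqrt D$ bits, so a word of length $n$ contains $\lfloor n/(4\sqrt D)\rfloor$ independent trials. This gives Eq. (12).

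*Step 2: a large family of cycles.* Call a cycle *short* if its length is at most $m/4$. Distinct short cycles are disjoint. A common vertex would have both lengths as periods, hence also their greatest common divisor [14], and simplicity then forces the two cycles to coincide. The set $S$ of vertices on short cycles has $|S|\le2D^{1/4}$. The cycles of length $n\le m/4$ are given by the primitive words, of which there are at least $2^n-2^{n/2+1}$. Their total weight therefore lies between $\ln m-C$ and $\ln m$.

For a closed walk of length $n\ge2m$, define the $n\times n$ matrix
$$H_{ii'}=\sum_{j=1}^{\ell}P^j(v_i,v_{i'}),\quad\text{omitting any term with }j\le m\text{ and }i'=i+j.$$
By Eq. (11) and Minkowski's inequality,
$$\langle H_{ii'}\rangle_n\le\frac\ell D,\qquad\langle H_{ii'}^2\rangle_n\le\frac1D\Big(\sum_{j\ge1}2^{-j/2}+\frac{\ell}{\sqrt D}\Big)^2\le\frac9D.\tag{13}$$
Call a cycle *regular* if its length $n$ lies in $[2m,\ell]$, it avoids $S$, and $\|H\|\le\frac14$. By Eqs. (11) and (13) and Markov's inequality, a closed walk of such a length fails to be a regular cycle with probability at most $(145n^2+n|S|)/D$. By Eq. (10), the regular cycles have total weight at least $\ln(\ell/2m)-C$.

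Let $\mathcal F$ consist of the short and the regular cycles. Then
$$\sum_{\Gamma\in\mathcal F}2^{-|\Gamma|}\ge\tfrac12\ln D-C.\tag{14}$$
For any cycle $\Gamma$, let $\delta(\Gamma)$ be the total weight of the members of $\mathcal F$ that meet it. The regular cycles through a vertex $\mu$ weigh at most $\sum_{n=2m}^\ell P^n(\mu,\mu)\le\ell/D$. Therefore
$$\delta(\Gamma)\le|\Gamma|\ell/D+\mathbf 1[\Gamma\text{ meets }S]\ln m.\tag{15}$$
For $\Gamma\in\mathcal F$ we have $\delta(\Gamma)\le1$, since a regular cycle avoids $S$ and a short cycle meets no other member of $\mathcal F$.

*Step 3: overlaps.* Consider the events $\{\Gamma\subset\epsilon\}$ and $\{\Gamma\subset\epsilon'\}$ for $\Gamma\in\mathcal F$, and make two events adjacent when their cycles meet. This relation is admissible in Eq. (9), with $\delta\le2$. Distinct cycles of one configuration never meet, so
$$\Delta=\sum_{\Gamma,\Gamma'\in\mathcal F\ \text{meeting}}\Pr(\Gamma\subset\epsilon,\ \Gamma'\subset\epsilon').$$
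Put $\alpha=(1+\lambda)/2<1$. The terms with $\Gamma'=\Gamma$ add up to at most $\sum_n\alpha^n/n<\infty$.

In the remaining terms both cycles are regular. Fix $\Gamma=(v_i)$, of length $n$, and condition on $\Gamma\subset\epsilon$. The cycle $\Gamma'$ consists of $k\ge1$ excursions, separated by runs along $\Gamma$ that may have length zero. An excursion starts at a vertex of $\Gamma$ with the edge not in $\Gamma$, and ends at its first return to a vertex of $\Gamma$.

A run of length $r$ contributes the factor $\alpha^r$ to the conditional probability of $\Gamma'\subset\epsilon'$. An excursion of length $j$ contributes $2(1-\alpha)2^{-j}$. The sum of $2^{-j}$ over excursions of length at most $\ell$ from $v_i$ to $v_{i'}$ is at most $H_{ii'}$, because the omitted terms count only walks along $\Gamma$.

Let $Q_{ii'}=2(1-\alpha)\alpha^{(i'-i)\bmod n}$. Its row and column sums are at most 2, and hence so is its operator norm. The conditional probabilities of all the cycles $\Gamma'$ add up to at most
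$$\sum_{k\ge1}{\rm tr}\,(HQ)^k\le{\rm tr}\,HQ+\sum_{k\ge2}(2\|H\|)^k\le{\rm tr}\,HQ+8\|H\|^2.$$
By Eqs. (10) and (13), the sum over $\Gamma$ is at most $\sum_{n\le\ell}(2\ell+72n)/D\le C$. Thus $\Delta\le C_\lambda$.

*Step 4: the surviving cycles.* Suppose that $\Gamma$ is the only cycle of $\epsilon$ and $\Gamma'$ is the only cycle of $\epsilon'$. Then no member of $\mathcal F$ disjoint from $\Gamma\cup\Gamma'$ occurs in either configuration. This last event is independent of the arrows on $\Gamma\cup\Gamma'$. By Eqs. (9) and (14), its probability is at most $C_\lambda D^{-1}e^{2\delta(\Gamma)+2\delta(\Gamma')}$.

Put $Y(\epsilon)=\sum_{\Gamma\subset\epsilon}|\Gamma|e^{2\delta(\Gamma)}$. Summing over all $\Gamma$ and $\Gamma'$ gives
$$g(\lambda)\le\frac{C_\lambda}D\langle Y(\epsilon)Y(\epsilon')\rangle\le\frac{C_\lambda}D\langle Y^2\rangle\le\frac{C_\lambda}D(\Sigma_1^2+\Sigma_2),\qquad\Sigma_i=\sum_\Gamma2^{-|\Gamma|}|\Gamma|^ie^{4\delta(\Gamma)}.$$
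The last inequality holds because the occurrences of two distinct cycles in $\epsilon$ are either independent or incompatible.

Lengths $n<m$ contribute at most $Cm^6$ to $\Sigma_i$, for $i=1,2$. For $n\ge m$, a closed walk meets $S$ with probability at most $n|S|/D$. By Eqs. (10), (12) and (15) and the Cauchy–Schwarz inequality, length $n$ contributes at most
$$n^{i-1}e^{4n\ell/D}\Big(1+\frac{m^8n|S|}D\Big)^{1/2}\sqrt2\,e^{-n/(512\sqrt D)}\le Cn^{i-1}\Big(1+\frac n{\sqrt D}\Big)^{1/2}e^{-n/(1024\sqrt D)}.$$
Hence $\Sigma_i\le CD^{i/2}$, and $g(\lambda)\le C_\lambda$. ∎

## VI. THE REGIME OF FIXED DIVERSITY

Suppose first that $z=y+\epsilon/2$, where all components of $y$ and $\epsilon$ are independent. Let the $\epsilon_\mu$ be fair signs, and let each $y_\mu$ have a symmetric, strictly positive law $q$ on $\mathbb Z$. We define $\Pi$, $I$, $\chi^2$ and $J$ from the coset of $z$ as before. The conditional mean of $\epsilon_\mu$ given $z$ is
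$$\theta_\mu=\frac{q(z_\mu-\frac12)-q(z_\mu+\frac12)}{q(z_\mu-\frac12)+q(z_\mu+\frac12)}\in(-1,1).\tag{16}$$
The $\theta_\mu$ are independent and symmetric.

Extend $W$ to $[-1,1]^V$ so that it is affine in each coordinate. Then $W(\theta)=\langle W(\epsilon)\mid z\rangle>0$. For each fixed $y$, Lemma 1 shows that $W(\epsilon)\mathbf 1[z\in\text{basin of }a]$ has mean $2D/2^D=1/M$. We obtain the identity
$$\frac1{M\Pi(a)}=\langle W(\theta)\mid z\in\text{basin of }a\rangle.\tag{17}$$
Jensen's inequality then gives
$$J\le\langle W(\theta)^2\rangle,\qquad I\le-\langle\ln W(\theta)\rangle,\qquad1+\chi^2\le\langle W(\theta)^{-1}\rangle.\tag{18}$$
Expanding $W$ in monomials shows that $\langle W(\theta)^2\rangle=g(\langle\theta_\mu^2\rangle)$. Since $\langle\theta_\mu^2\rangle<1$, Lemma 2 bounds $J$.

The other two bounds require that $W(\theta)$ is seldom small. We use the tensorization argument of reverse hypercontractivity [15,16]. Write $\|F\|_\beta=\langle F^\beta\rangle^{1/\beta}$, with $\|F\|_0=\exp\langle\ln F\rangle$.

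**Lemma 3.** *Let $\beta'\le0<\beta<1$ and $0<\eta<1$. Suppose that*
$$\|1+x\theta_\mu\|_{\beta'}\ge\|1+x\eta\epsilon_\mu\|_\beta\quad\text{for all }|x|\le1.\tag{19}$$
*Then $\|W(\theta)\|_{\beta'}\ge g(\eta^2)^{-(1-\beta)/\beta}$.*

*Proof.* In each coordinate, $W$ is a nonnegative multiple of $1+x\theta_\mu$ for some $|x|\le1$. Take the norm in one coordinate first and apply Eq. (19). By Minkowski's inequality, moving the resulting $\beta$-norm outside the remaining $\beta'$-norms can only decrease the value. Repeating this for every coordinate gives $\|W(\theta)\|_{\beta'}\ge\|F\|_\beta$, where $F=W(\eta\epsilon)$. Now $\langle F\rangle=1$ and $\langle F^2\rangle=g(\eta^2)$, so Hölder's inequality gives $\langle F^\beta\rangle\ge g(\eta^2)^{-(1-\beta)}$. ∎

We now show that the initial condition of the game has the required form. Let $p$ be the law of one component $z_\mu$. Shifting the Gaussian density by one unit shows that, for $z\ge\frac12$,
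$$e^{-2(z+1)/\pi\rho}\le p(z+1)/p(z)\le e^{-1/\pi\rho}.$$
Define
$$q(y)=2\sum_{n\ge0}(-1)^np(|y|+\tfrac12+n).$$
The terms decrease, so $q(y)\ge2(1-e^{-1/\pi\rho})\,p(|y|+\frac12)>0$. Also $q(z-\frac12)+q(z+\frac12)=2p(z)$. Thus $q$ is a probability law, and $y_\mu+\epsilon_\mu/2$ has law $p$. Moreover,
$$1-\theta_\mu^2=\frac{q(z_\mu-\frac12)\,q(z_\mu+\frac12)}{p(z_\mu)^2}\ge c_\rho e^{-2|z_\mu|/\pi\rho},$$
so $\langle\ln(1-\theta_\mu^2)\rangle$ is finite.

It remains to verify Eq. (19) with $\beta'=0$. The functions
$$\Phi(x)=-\frac{\langle\ln(1-x^2\theta_\mu^2)\rangle}{x^2},\qquad\Phi_\eta(x)=-\frac{\ln(1-x^2\eta^2)}{x^2}$$
extend continuously to $[-1,1]$. As $\eta\uparrow1$, the value $\Phi_\eta(x)$ increases to a limit strictly above $\Phi(x)$, because $|\theta_\mu|<1$. By compactness, there is an $\eta<1$ with $\min(\Phi_\eta-\Phi)>0$.

By symmetry, $\ln\|1+x\theta_\mu\|_0=-\frac12x^2\Phi(x)$. On the other hand,
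$$\ln\|1+x\eta\epsilon_\mu\|_\beta=-\frac{x^2}2\Phi_\eta(x)+\frac1\beta\ln\cosh\big(\beta\,{\rm artanh}(x\eta)\big)\le-\frac{x^2}2\big[\Phi_\eta(x)-\beta\,{\rm artanh}^2\eta\big].$$
Hence Eq. (19) holds for small $\beta>0$. Both $\eta$ and $\beta$ depend only on $\rho$. Equation (18) and Lemma 3 give $I\le\beta^{-1}(1-\beta)\ln g(\eta^2)$, and Lemma 2 completes the proof of part (b).

## VII. THE REGIME OF HIGH DIVERSITY

We first bound the Fourier sum for an auxiliary initial distribution. Take $q(y)=2^{-|y|}/3$, for which Eq. (16) gives $\theta_\mu=\pm\frac13$. Then
$$\|1+x\theta_\mu\|_{-1}=1-\frac{x^2}9\ge\frac{1+\sqrt{1-4x^2/9}}2=\|1+\tfrac23x\epsilon_\mu\|_{1/2}.$$
By Lemma 3, $\langle W(\theta)^{-1}\rangle\le g(4/9)$. The characteristic function of $y_\mu+\epsilon_\mu/2$ is
$$\psi(x)=\frac{\cos\pi x}{1+8\sin^2\pi x}.$$
Applying Eqs. (5) and (18) to this distribution, we find
$$\sum_d\prod_\mu\psi(d_\mu)^2\le g(4/9)\le C\quad\text{for all }m.\tag{20}$$

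Next we compare $\phi$ with $\psi$. Put $e(x)=\min(x^2,\frac3{16})$. There is an absolute constant $\tau_0\ge1$ such that
$$\phi(x)\le\psi(x)\,e^{-(\tau-\tau_0)e(x)}\quad\text{for }|x|\le\tfrac12,\ \tau\ge\tau_0.\tag{21}$$
For $|x|\le0.45$, this follows from Eq. (7) and $\psi(x)\ge e^{-Ce(x)}$. For $0.45\le x\le\frac12$, we apply the mean value theorem to each bracket in Eq. (6) and obtain
$$\phi(x)\le C(1-2x)\,\tau e^{-0.2\tau}\le C\psi(x)e^{-3\tau/16}.$$
The factor $C$ is absorbed by enlarging $\tau_0$.

The decay rate is now set by the smallest *energy* $\mathcal E(d)=\sum_\mu e(d_\mu)$ of a visible character.

**Lemma 4.** *Every visible character has $\mathcal E(d)\ge\frac14$.*

*Proof.* We use induction on $m$, there being no visible characters for $m\le2$. Call a word $w$ of length $m-1$ *split* if $d_{0w}\ne d_{1w}$. In that case
$$d_{0w}-d_{1w}\equiv h(0w)-h(1w)\equiv\tfrac12,$$
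so $|d_{0w}|+|d_{1w}|=\frac12$, and these two histories contribute at least $\frac18$. Two split words therefore suffice. If no word is split, $h$ ignores the first bit. It then defines a visible character for memory $m-1$ with half the energy, and induction applies.

Suppose that exactly one word $w$ is split. It is not constant, since otherwise one of $d_{0w},d_{1w}$ would be $0$ and the other $\frac12$. Let $v$ be its suffix and $v'$ its prefix of length $m-2$, so that $v\ne v'$. Let $\bar w$ be $w$ with its first bit flipped. The words $v0$, $v1$, $\bar w$, $0v'$ and $1v'$ all differ from $w$ and are unsplit. We write $*$ for a first bit that does not matter.

By Eq. (4),
$$2d_{0w}\equiv h(*v1)-h(*v0)\equiv2d_{*\bar w},$$
so $d_{*\bar w}$ equals $d_{0w}$ or $d_{1w}$. The four histories ending in $v$ thus have $|d_\mu|=x,x,x,\frac12-x$ for some $x$. Since $3x^2+(\frac12-x)^2\ge\frac3{16}$, they contribute at least $\frac3{16}$.

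Equation (4) also gives $2h(*\sigma v')\equiv h(\sigma v'0)+h(\sigma v'1)$ for $\sigma=0,1$. Exactly one of $v'0$ and $v'1$ is split, so $2h(*0v')-2h(*1v')\equiv\frac12$. Since $2h(0v'1)\equiv2h(1v'1)$, we get
$$2d_{*0v'}-2d_{*1v'}\equiv\tfrac12.$$
Hence $|d_{*0v'}|+|d_{*1v'}|\ge\frac14$, and the four histories ending in $v'$ contribute at least $\frac1{16}$. The two groups of histories are disjoint, which gives the total $\frac14$. ∎

Combining Eqs. (5), (20) and (21) with Lemma 4, we obtain
$$\chi^2\le e^{-(\tau-\tau_0)/2}\sum_d\prod_\mu\psi(d_\mu)^2\le Ce^{-\pi^3\rho/2}\quad\text{for all }m.$$
For the lower bound take $m=3$. By Eq. (8), the total variation distance from uniform is $\frac12\phi(\frac14)^4$. Pinsker's inequality and Eq. (7) give $I\ge\frac12\phi(\frac14)^8\ge ce^{-\pi^3\rho/2}$. This proves part (c).

## VIII. THE DISPLACED THRESHOLD

Let decision 1 win when $X_\mu<b$. The proof of Theorem 1 applies to $X_\mu-b$, with $z_\mu=\lfloor X_\mu(0)-b\rfloor+\frac12$. The basins are unchanged, but the parities of the cell indices now have mean
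$$\kappa=\big\langle(-1)^{\lfloor X_\mu(0)-b\rfloor}\big\rangle.$$
As a function of $b$, this is a square wave smoothed by the heat equation. It vanishes at the integers by antisymmetry, and nowhere else by the strong maximum principle.

For a nonconstant word $w$ of length $m-1$, the four histories $0w,1w,w0,w1$ are distinct. In a circulation, the total flow through the first two equals the total flow through the last two. For $k\in L$, each $k_\mu$ has the parity of the flow through $\mu$. Hence $k_{0w}+k_{1w}+k_{w0}+k_{w1}$ is even, and the parity of the sum of these four cell indices is a function of the attractor.

There are $D/2-2$ such quadruples, and each meets at most four others. For $m\ge3$ we can therefore choose $n\ge D/20$ disjoint ones. Their parities define a homomorphism from $\mathbb Z^V/L$ onto $\mathbb Z_2^n$, so they are independent fair signs for a uniform attractor. Under $\Pi$ they are independent signs of mean $\kappa^4$. Relative entropy cannot increase under a map, and Pinsker's inequality for each sign gives
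$$I\ge n\kappa^8/2\ge\kappa^8D/40.$$
This proves part (d).

## IX. DISCUSSIONS

For the symmetric game, part (b) of Theorem 2 says that typical steady states are typical de Bruijn sequences. Let $\mathcal A$ be a set containing a fraction $f\in(0,1)$ of the attractors. The Cauchy–Schwarz inequality and the entropy inequality give
$$\frac{f^2}{J}\le\Pi(\mathcal A)\le\frac{I+\ln2}{\ln(1/f)}.$$
Thus, at any fixed $\rho>0$, a property has $\Pi$-probability tending to 1 as $m\to\infty$ if and only if it holds for almost all de Bruijn sequences. By Theorem 1, the same is true of the finite game when $D\le N^{1/9}$.

Part (c) gives the diversity needed for accurate sampling. Together with Eq. (8), it shows that a total variation error $\varepsilon\to0$ is achieved for all memory sizes at once when $\rho=(4/\pi^3)\ln(1/\varepsilon)+O(1)$. The symmetry between the two decisions is essential here. It gives $\phi(\frac12)=0$ and so hides the local parities of Section VIII, whose number grows in proportion to $D$.

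Our bounds in part (b) are not uniform as $\rho\to0$. In that limit Eq. (2) starts from a uniformly random decision table, as in [6], and we do not know whether the entropy deficit stays bounded. The finite game with $D$ comparable to $N$, and the kinetic sampling regime $\rho\sim N$ of [2], also lie outside Theorem 1, since the steps are then no longer of fixed size and direction.
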